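# On the necessity of stability for the exponential convergence of Matching Pursuits

Claude

*Autonomous unpublished manuscript*

**Abstract:** Gribonval and Vandergheynst proved that Matching Pursuit (MP) converges exponentially on a finite combination of atoms when a stability condition confines it to finitely many atoms. We prove two converses for dictionaries whose Babel function is $O(m^{1-\tau})$ for some $\tau>0$, which includes all frames. First, if the step sizes undergo arbitrarily small independent random perturbations, then almost surely the convergence is exponential *only if* finitely many atoms are selected. Second, all pursuits in a class containing MP and Orthogonal MP converge exponentially on all finite combinations of atoms exactly when every finite set of atoms lies in a stable subspace. We then show that the perturbed pursuit fails to converge exponentially on some finite combinations of atoms in every redundant localized frame without finite linear relations. In redundant Gabor frames with a Hann, a Blackman or a generic compactly supported $C^3$ window, plain MP fails as well. In contrast, MP converges exponentially on $m$-term combinations of stabilizer states, at a rate depending only on $m$.

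**Key-words:** matching pursuit, exponential convergence, stability condition, Babel function, localized frame, Gabor frame.

## 1 Introduction

Let $\mathcal H$ be a Hilbert space over $\mathbb K=\mathbb R$ or $\mathbb C$. A *dictionary* $\mathcal D=\{g_k\}$ is a countable family of unit vectors, the *atoms*, with dense span. A function is *simple* if it is a finite combination of atoms. Starting from $r_0=f$, a *relaxed pursuit* selects atoms and updates its residual by

$$c_n:=\langle r_{n-1},g_{k_n}\rangle,\qquad |c_n|\ge\alpha\sup_k|\langle r_{n-1},g_k\rangle|,\qquad r_n=r_{n-1}-t_nc_ng_{k_n}.\tag{1}$$

Here $0<\alpha\le1$, and the steps $t_n\in\mathbb K$ satisfy $|1-t_n|\le\rho<1$. The case $\alpha=1$, $t_n=1$ is the plain Matching Pursuit (MP) of Mallat and Zhang [15]. Other steps describe shrinkage or inexact coefficients [7]. The convergence is *exponential* if $\|r_n\|\le Ce^{-\gamma n}$ for some $C,\gamma>0$.

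In finite dimension the convergence is always exponential, at a rate that depends on the dimension [15, 17]. In infinite dimension, Villemoes [20] proved exponential convergence on sums of two Walsh wavelet packets. Gribonval and Vandergheynst [8] identified a general mechanism: under Tropp's condition [19], which they call the Stability Condition, the pursuit never leaves a finite set of atoms. They verified it for quasi-incoherent dictionaries and asked for extensions to wider and more useful classes.

On the negative side, MP can be slow on simple functions in specially constructed dictionaries, as shown by DeVore and Temlyakov [5], Livshitz [14], and Klusowski and Siegel [12]. It is also known that Tropp's condition is necessary to prevent a single wrong selection [19]. These results do not say whether exponential convergence can have a cause other than stability, nor whether it holds in the standard time-frequency dictionaries.

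We call a dictionary *sublinear* if its Babel function satisfies $\mu_1(m)=O(m^{1-\tau})$ for some $\tau>0$. All frames are sublinear, whatever their coherence, and so are the Walsh wavelet packets. For these dictionaries, confinement is the only cause of exponential convergence that survives a perturbation of the steps.

**Theorem 1** *Let $\mathcal D$ be sublinear and $f\in\mathcal H$. Let the steps $t_n$ be independent and uniformly distributed in a fixed ball of $\mathbb K$, of arbitrarily small radius, contained in $\{|1-t|\le\rho\}$. Almost surely, a relaxed pursuit on $f$ with these steps converges exponentially if, and only if, it selects finitely many distinct atoms.*

The second result characterizes dictionaries. Call a finite dimensional subspace $\mathcal V$ spanned by atoms *stable* if, for each nonzero $r\in\mathcal V$, all the atoms maximizing $|\langle r,g_k\rangle|$ belong to $\mathcal V$. A *$\kappa$-descent pursuit* selects atoms as MP does, may update all the coefficients selected so far, and removes at least $\kappa$ times the energy that MP would remove. Both MP and Orthogonal MP are of this type.

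**Theorem 2** *Let $\mathcal D$ be sublinear and $0<\kappa<1$. The following are equivalent:*

1. *every $\kappa$-descent pursuit converges exponentially on every simple function;*
2. *every finite set of atoms is contained in a stable subspace.*

We then answer the question of [8] negatively for Gabor frames. A *cosine window* is a function $P\cdot\mathbf 1_{[0,1]}$, where $P\neq0$ is a 1-periodic trigonometric polynomial with $P(0)=P'(0)=0$. The Hann and Blackman windows are examples. Let $X$ be the Banach space of $C^3$ functions on $\mathbb R$ supported in $[0,1]$.

**Theorem 3** *Let $x_0\xi_0<1$, and assume that the normalized atoms $g(t-jx_0)e^{2\pi il\xi_0t}$, $j,l\in\mathbb Z$, form a frame of $L^2(\mathbb R)$. Assume that $g$ is a Schwartz function, a cosine window or an element of $X$. Given $\alpha$ and $\rho$, there are a finite set $I$ and a nonempty open subset $U$ of $\mathrm{span}(g_k,k\in I)$ such that, for each $f\in U$:*

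1. *every relaxed pursuit selects infinitely many atoms, and with the steps of Theorem 1, almost surely none converges exponentially;*
2. *if $g$ is a cosine window, or lies outside a meagre subset of $X$ depending only on $x_0,\xi_0$, then no relaxed pursuit converges exponentially. In particular plain MP does not.*

The obstruction is that these frames are redundant but have no *finite* linear relation. Walsh wavelet packets have many finite relations. So does the much larger dictionary of stabilizer states, for which we obtain a positive result.

**Theorem 4** *In the dictionary of all stabilizer states of $\mathbb C^{2^L}$, plain MP applied to any combination $f$ of $m$ atoms satisfies, whatever $L$,*
$$\|r_n\|^2\le\big(1-(12m)^{-4m}\big)^n\|f\|^2.$$

Section 2 collects definitions and proves Theorem 2. Sections 3 and 4 prove Theorems 5 and 6, from which Theorems 1 and 3 follow. Section 5 proves Theorem 4.

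Several ideas come from elsewhere. The volume count of Section 3 is of the kind used for data-rate theorems in control [16]. In Section 4, the slowly varying weights are those of the Combes–Thomas method [4], and truncated relations were used by Gröchenig [10] to study finite sections of Gabor frames. Lemma 6 is a uniqueness statement in the line of Beurling [3].

## 2 Pursuits and stable subspaces

### 2.1 Relaxed and descent pursuits

Write $a_n:=t_nc_n$. A relaxed pursuit satisfies

$$\|r_n\|^2=\|r_{n-1}\|^2-(1-|1-t_n|^2)|c_n|^2.\tag{2}$$

With $R:=2/\sqrt{1-\rho^2}$, it follows that

$$\sum_{i\ge j}|a_i|^2\le R^2\|r_{j-1}\|^2,\qquad \|r_n\|\ge|1-t_n|\,\|r_{n-1}\|.\tag{3}$$

These relations do not use the selection rule.

A $\kappa$-descent pursuit is a General MP in the sense of [8], with $\alpha=1$ and a descent condition. It takes $r_n=f-f_n$, where $f_n\in\mathcal V_n:=\mathrm{span}(g_{k_1},\dots,g_{k_n})$ is arbitrary subject to

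$$\|r_n\|^2\le\|r_{n-1}\|^2-\kappa|c_n|^2.\tag{4}$$

Any pursuit stops if its residual vanishes.

**Lemma 1 (Mallat, Zhang)** *A relaxed or descent pursuit whose residuals stay in a finite dimensional subspace converges exponentially.*

**Proof:** On that subspace, $\sup_k|\langle\cdot,g_k\rangle|$ is a norm equivalent to $\|\cdot\|$. Apply (2) or (4). ■

### 2.2 Sublinear dictionaries

**Definition 1** *The Babel function is $\mu_1(m):=\sup_{\mathrm{card}(I)\le m}\sup_{k\notin I}\sum_{l\in I}|\langle g_l,g_k\rangle|$. The dictionary is* **sublinear** *if, for some $B\ge1$ and $0<\tau\le1$,*
$$1+\mu_1(m-1)\le Bm^{1-\tau},\qquad m\ge1.$$

For a frame, Cauchy–Schwarz gives $\mu_1(m)=O(\sqrt m)$. The same bound holds for Walsh wavelet packets, since each one has correlation $2^{-j/2}$ with $O(2^j)$ others, $j\ge1$, and is orthogonal to the rest.

**Lemma 2** *In a sublinear dictionary:*

1. *a unit vector has correlation at least $\delta$ with at most $(B/\delta^2)^{1/\tau}$ atoms;*
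2. *the Gram matrix of $N$ atoms has at least $N^\tau/(2B)$ eigenvalues no smaller than $1/2$;*
3. *every subspace $\mathcal V$ of dimension $d$ contains a unit vector $u$ with $\sup_k|\langle u,g_k\rangle|^2\le Bd^{-\tau}$.*

**Proof:** By Gershgorin's theorem, the Gram matrix of $N$ atoms has norm at most $BN^{1-\tau}$. If all of them have correlation at least $\delta$ with a unit vector, then $N\delta^2\le BN^{1-\tau}$. This is the first claim. The second holds because the trace is $N$ and the eigenvalues below $1/2$ contribute at most $N/2$.

For the third, let $v$ be an extreme point of $\{v\in\mathcal V:\sup_k|\langle v,g_k\rangle|\le1\}$. By the first claim, the numbers $|\langle v,g_k\rangle|$ different from 1 are bounded away from 1. If fewer than $d$ of them were equal to 1, we could move $v$ both ways along a vector of $\mathcal V$ orthogonal to the corresponding atoms. So the maximum is attained by at least $d$ atoms, and the first claim applies to $u=v/\|v\|$. ■

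### 2.3 Characterization by stable subspaces

Let $\mathbf D$ be the synthesis operator and $\mathbf D_J$ its restriction to an index set $J$. Suppose that $\mathcal V$ is spanned by atoms, and that the atoms it contains, indexed by $J$, are linearly independent. By duality, for $k\notin J$,
$$\max_{0\ne r\in\mathcal V}\frac{|\langle r,g_k\rangle|}{\max_{j\in J}|\langle r,g_j\rangle|}=\|\mathbf D_J^\dagger g_k\|_1 .$$
In a sublinear dictionary these numbers can only accumulate at zero. Stability of $\mathcal V$ is then exactly the Stability Condition $\sup_{k\notin J}\|\mathbf D_J^\dagger g_k\|_1<1$ of [8].

**Proof:** (of Theorem 2) A descent pursuit started in a stable subspace stays there. By Lemma 1, the second statement implies the first.

Conversely, suppose that no stable subspace contains $g_1,\dots,g_m$. Let $f=\sum_{j=1}^m\lambda^jg_j$ with $\lambda>0$ small. By Lemma 2, the correlations of $g_j$ with the atoms not parallel to it are bounded away from 1. Hence $g_j$ is a best atom for $\sum_{i\ge j}\lambda^ig_i=\lambda^j(g_j+O(\lambda))$. Since $\kappa<1$, removing $\lambda^jg_j$ complies with (4). A descent pursuit can therefore proceed in this way for $j<m$, and then select $g_m$.

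For $n\ge m$ we have $f\in\mathcal V_n$, so the update can give $r_n$ any direction in $\mathcal V_n$. We always choose its norm to have equality in (4), which keeps it nonzero. The subspace $\mathcal V_n$ is never stable. We choose the direction as follows.

- If $n-m$ is a perfect square, take a direction with a best atom outside $\mathcal V_n$, and select that atom next.
- Otherwise, take the direction given by the third claim of Lemma 2.

Then $\dim\mathcal V_n\ge\sqrt{n-m}$. A step of the first kind multiplies $\|r_n\|^2$ by at least $1-\kappa$. A step of the second kind multiplies it by at least $1-\kappa\min(1,B(n-m)^{-\tau/2})$. Altogether $\|r_n\|\ge\exp(-Cn^{1-\tau/2})$, so the convergence is not exponential. ■

## 3 Matching Pursuit with perturbed steps

The previous proof steers the residual by changing many coefficients at once. A relaxed pursuit changes one coefficient at a time, and needs a different argument.

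### 3.1 Confinement theorem

**Theorem 5** *Let $\mathcal D$ be sublinear and $f\neq0$. Let the steps $t_n$ be independent, with $|1-t_n|\le\rho<1$. Assume that:*

- *$t_n$ has a density on $\mathbb K$ bounded by $M_n\ge1$, where $\ln M_n$ grows at most polynomially;*
- *for some constant $\Lambda$, almost surely*
$$\prod_{j\le n}|1-t_j|\ge e^{-\Lambda n}\quad\text{for all large }n.\tag{5}$$

*Then, almost surely, every relaxed pursuit on $f$ with these steps obeys the following alternative.*

1. *If it selects infinitely many atoms, it does not converge exponentially.*
2. *If it selects $N<\infty$ atoms, spanning a subspace of dimension $d$, it converges exponentially, and*
$$\limsup_{n\to\infty}\frac1n\ln\frac1{\|r_n\|}\le\frac{\Lambda+\ln N}{d}.\tag{6}$$

Theorem 1 follows, since (5) holds for uniform steps by the law of large numbers.

We need two lemmas. Normalize $\|f\|=1$ and put $\omega:=\dim_{\mathbb R}\mathbb K$. A *word* is a finite sequence of indices $(k_1,\dots,k_n)$. Its *forced run* is the recursion (1) along these indices, ignoring the selection rule.

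**Lemma 3** *Fix a word of length $n>p$. Assume that the map $T:\mathbb K^p\to\mathcal H$, $T\boldsymbol a=\sum_{j\le p}a_jg_{k_j}$, has $d$ singular values no smaller than $\sigma>0$. The probability that the forced run satisfies*
$$|c_j|\ge\theta\ \ (j\le p),\qquad\prod_{p<j\le n}|1-t_j|\ge\Delta,\qquad\|r_n\|\le\eta$$
*is at most*
$$\Big(\prod_{j\le p}M_j\Big)\left[\Big(\frac{2R}\theta\Big)^p\Big(\frac\eta\sigma\Big)^d\frac1\Delta\right]^\omega.$$

**Proof:** We have $r_n=A(f-T\boldsymbol a)$, where $A$ is the product of the maps $r\mapsto r-t_j\langle r,g_{k_j}\rangle g_{k_j}$ for $p<j\le n$. The vector $\boldsymbol a$ depends only on $t_1,\dots,t_p$, so it is independent of the later steps. We condition on those.

Given $t_1,\dots,t_{j-1}$, the variable $a_j=t_jc_j$ has density at most $M_j|c_j|^{-\omega}$. Thus the law of $\boldsymbol a$, restricted to the event that $|c_j|\ge\theta$ for all $j\le p$, has density at most $\theta^{-\omega p}\prod_{j\le p}M_j$. By (3) it is carried by the ball of radius $R$.

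Choose a subspace $Y\subset\mathbb K^p$ of dimension $d$ on which $\|Ty\|\ge\sigma\|y\|$. Each factor of $A$ multiplies one line by $1-t_j$ and fixes its orthogonal complement. It therefore multiplies volumes in any $d$-dimensional subspace by at least $|1-t_j|^\omega$. So $AT$ multiplies volumes in $Y$ by at least $(\sigma^d\Delta)^\omega$.

It follows that each slice of $\{\boldsymbol a:\|A(f-T\boldsymbol a)\|\le\eta\}$ parallel to $Y$ has volume at most $\big((2\eta/\sigma)^d/\Delta\big)^\omega$. It remains to integrate over the ball of radius $R$ in $Y^\perp$, whose volume is at most $(2R)^{\omega(p-d)}$. ■

Call a word of length $n$ *visible* if, for every $j$, the projection of $g_{k_j}$ onto $\mathrm{span}(f,g_{k_1},\dots,g_{k_{j-1}})$ has norm at least $1/n$.

**Lemma 4** *There is $b=b(B,\tau)$ such that, for $n,K\ge3$, at most $K^{bn}$ visible words of length $n$ have at most $K$ distinct letters.*

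**Proof:** Fix the first $j-1$ letters. The above span has an orthonormal basis of at most $n$ vectors, and $g_{k_j}$ has correlation at least $n^{-3/2}$ with one of them. By Lemma 2, this leaves at most $n(Bn^3)^{1/\tau}\le n^{b'}$ choices for $k_j$.

We may assume $K\le n$. To specify a word, state at each position either that the letter is new or which earlier letter it repeats, then list the new letters. This gives at most $(K+1)^nn^{b'K}$ words. Since $n^K\le K^n$ for $3\le K\le n$, we can take $b=b'+2$. ■

**Proof:** (of Theorem 5) We begin with the first statement. It suffices to exclude, for each rational $\gamma>0$, pursuits with infinitely many atoms and $\|r_n\|\le e^{-\gamma n}$ for all large $n$.

*A family of unlikely events.* Choose an integer $h\ge3$ with $\sum_{j\le p}\ln M_j=o(p^h)$. For $3\le N\le p$, put $n=p^h$. Let $E_{p,N}$ be the event that $\prod_{j\le n}|1-t_j|\ge e^{-\Lambda n}$ and that some visible word of length $n$ has these properties:

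- it has exactly $N$ distinct letters among its first $p$, and at most $N^{h+1}$ in all;
- its forced run satisfies $|c_j|\ge e^{-\Lambda p}/p$ for $j\le p$, and $\|r_n\|\le e^{-\gamma n}$.

By Lemma 2, we can apply Lemma 3 to each such word with $\sigma=2^{-1/2}$ and $d=\lceil N^\tau/(2B)\rceil\le p$. Counting the words with Lemma 4, we get
$$\frac1n\ln\mathbb P(E_{p,N})\le b(h+1)\ln N+\omega\Big(\Lambda-\frac{\gamma N^\tau}{2B}\Big)+o(1),$$
where the last term tends to zero as $p\to\infty$, uniformly in $N$. Hence there is $N_0$ such that $\mathbb P(E_{p,N})\le e^{-p^h}$ for $N_0\le N\le p$ and $p$ large. By the Borel–Cantelli lemma, almost surely only finitely many of the events $E_{p,N}$, $N\ge N_0$, occur. Fix steps for which this is true and (5) holds.

*An exponentially convergent pursuit follows visible words.* Suppose that $\|r_n\|\le e^{-\gamma n}$ for large $n$. Let $n$ be large, $j\le n$, and $n'=\lceil(\Lambda+1)n/\gamma\rceil$. By (3) and (5), $\|r_{j-1}\|\ge\|r_n\|\ge e^{-\Lambda n}$, so $\|r_{n'}\|\le\|r_{j-1}\|/2$. Arguing as in DeVore and Temlyakov [5], and using (3),
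$$\tfrac12\|r_{j-1}\|^2\le|\langle r_{j-1},r_{j-1}-r_{n'}\rangle|\le\frac{|c_j|}\alpha\sum_{i=j}^{n'}|a_i|\le\frac{R\sqrt{n'}}\alpha\,|c_j|\,\|r_{j-1}\|.$$
For all large $n$ we conclude that
$$|c_j|\ge\|r_{j-1}\|/n\ge e^{-\Lambda n}/n,\qquad j\le n.\tag{7}$$
As $r_{j-1}\in\mathrm{span}(f,g_{k_1},\dots,g_{k_{j-1}})$, the word $(k_1,\dots,k_n)$ is visible.

*Conclusion.* Let $N_n\le n$ be the number of distinct atoms among the first $n$, and suppose that $N_n\to\infty$. Then $N_{p^h}\le N_p^{h+1}$ for infinitely many $p$. Otherwise, iterating from a large $p$ would give $p^{h^i}\ge2^{(h+1)^i}$ for all $i$, which is false. For these values of $p$, once large enough, (7) applied at times $p$ and $p^h$ shows that $E_{p,N_p}$ occurs. This is a contradiction.

We turn to the second statement. Exponential convergence follows from Lemma 1. For (6), fix a word of length $p$ with $N$ distinct letters spanning a subspace of dimension $d$. Fix rationals $\theta>0$ and $\gamma>(\Lambda+\ln N)/d$. Apply Lemma 3, with $\Delta=e^{-\Lambda n}$ and $\eta=e^{-\gamma n}$, to the at most $N^n$ continuations of length $n$ using the same letters. The total probability is $O(N^ne^{\omega n(\Lambda-\gamma d)})$, which is summable in $n$.

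There are countably many choices of the word, $\theta$ and $\gamma$. Almost surely no step equals 1, so by (3) no $c_j$ vanishes along a pursuit. The Borel–Cantelli lemma gives (6). ■

### 3.2 Comments on the confinement theorem

With shrinkage, the perturbations can be far smaller than the residual itself. For instance, Theorem 5 applies to steps uniform in $\{|t-1/2|\le e^{-n^2}\}$. It also shows that exponential convergence almost surely forces $f$ to be simple.

The perturbation cannot be removed from Theorem 1. Take an orthonormal basis $(e_k)_{k\ge1}$ together with $g=\sqrt3\sum_k2^{-k}e_k$. On the two-term function $g-\frac{\sqrt3}2e_1$, plain MP selects $e_2,e_3,\dots$ and converges exponentially.

Nor can sublinearity be replaced by small coherence. In infinite dimension, take a maximal family of unit vectors with pairwise correlations at most $\mu\in(0,1)$. Every unit vector has correlation at least $\mu$ with one of them. Relaxed pursuits then converge exponentially on every $f$, simple or not.

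## 4 Matching Pursuit in redundant frames

### 4.1 Localized frames

For $s>1$ let $w(k):=\prod_{i=1}^\nu(1+|k_i|)^s$ on $\mathbb Z^\nu$, and $\|\boldsymbol b\|_w^2:=\sum_kw(k)|b_k|^2$. Let $\mathcal A$ be the Banach algebra of matrices with $|M_{jk}|\le H(j-k)$ for some $H$ satisfying $\sum_kH(k)w(k)<\infty$. Its elements are bounded on $\ell^\infty$ and for the norm $\|\cdot\|_w$.

**Definition 2** *A frame $\{g_k,k\in\mathbb Z^\nu\}$ is* **localized** *if its Gram matrix $G=\mathbf D^*\mathbf D$ belongs to $\mathcal A$ for some $s>1$. A* **relation** *is a nonzero $\boldsymbol v\in\ell^1$ with $\mathbf D\boldsymbol v=0$. It is* **exponential** *if its $\ell^1$ mass outside its $N$ largest entries is $O(e^{-\gamma N})$ for some $\gamma>0$.*

**Theorem 6** *Let $\mathcal D$ be a localized frame which is not a Riesz basis and has no finitely supported relation. Given $\alpha$ and $\rho$, there are a finite set $I$ and a nonempty open subset $U$ of $\mathrm{span}(g_k,k\in I)$ such that, for $f\in U$:*

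1. *every relaxed pursuit selects infinitely many atoms;*
2. *if $\mathcal D$ has no exponential relation, no relaxed pursuit converges exponentially.*

We use Baskakov's theorem [2]: an element of $\mathcal A$ which is invertible on $\ell^2$ has its inverse in $\mathcal A$. Thus $\mathcal A$ is closed under holomorphic functional calculus. For a frame, the nonzero spectrum of $G$ is bounded away from zero. So $\mathcal A$ contains $G^{1/2}$, its pseudo-inverse $Q$, and the orthogonal projector onto $\ker\mathbf D$.

**Lemma 5** *In a localized frame, every relaxed pursuit on $f=\mathbf D\boldsymbol b$, with $\|\boldsymbol b\|_w<\infty$, satisfies $r_n\to0$ and*
$$\sum_n|a_n|\le C_0\|\boldsymbol b\|_w,$$
*where $C_0$ depends only on $\mathcal D,\alpha,\rho$.*

**Proof:** Assume $\|\boldsymbol b\|_w=1$. Constants below depend only on $\mathcal D,\alpha,\rho$. Put $x(r):=Q\mathbf D^*r$, so that $x(\mathbf D\boldsymbol c)=G^{1/2}\boldsymbol c$. Then $\|x(r)\|_2=\|r\|$, and the selection rule gives
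$$\|x(r_{n-1})\|_\infty\le C|c_n|.\tag{8}$$

For $0<\varepsilon\le1$ let
$$w_\varepsilon(k):=\prod_i(1+\varepsilon|k_i|)^s,\qquad E(r):=\sum_jw_\varepsilon(j)|x(r)_j|^2.$$
Since $w_\varepsilon$ is even and submultiplicative, $|w_\varepsilon(j)-w_\varepsilon(k)|\le w_\varepsilon(k)(w_\varepsilon(j-k)-1)$.

Let $H$ dominate $G^{1/2}$ as in the definition of $\mathcal A$, and write $k=k_n$. By (8), step $n$ changes $|x_j|^2$ by at most $C|c_n|^2H(j-k)$. Splitting $w_\varepsilon(j)$ as $w_\varepsilon(k)+(w_\varepsilon(j)-w_\varepsilon(k))$ and using (2), we get
$$E(r_n)-E(r_{n-1})\le w_\varepsilon(k)|c_n|^2\Big(-(1-\rho^2)+C\sum_l(w_\varepsilon(l)-1)H(l)\Big).$$
The last sum tends to zero with $\varepsilon$, by dominated convergence. Fix $\varepsilon$ so that the bracket is negative. Then $E(r_n)\le E(f)\le C$ for all $n$.

Choose $q$ with $2/(s+1)<q<1$, so that $\sum_jw_\varepsilon(j)^{-q/(2-q)}<\infty$. Hölder's inequality gives $\sum_j|x(r_n)_j|^q\le C$. With (8), the energies $\epsilon_n:=\|r_n\|^2$ satisfy $\epsilon_{n-1}\le C|c_n|^{2-q}$. Since $c_n\to0$ by (2), we have $r_n\to0$. Moreover, with $\beta=1/(2-q)<1$,
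$$|c_n|=\frac{|c_n|^2}{|c_n|}\le C\,\frac{\epsilon_{n-1}-\epsilon_n}{\epsilon_{n-1}^\beta}\le C\int_{\epsilon_n}^{\epsilon_{n-1}}u^{-\beta}\,du .$$
We conclude by summing over $n$, since $|a_n|\le2|c_n|$ and $\epsilon_0\le C$. ■

**Proof:** (of Theorem 6) The projector onto $\ker\mathbf D$ is nonzero and belongs to $\mathcal A$. One of its columns, rescaled, is a relation $\boldsymbol v$ with $\|\boldsymbol v\|_w<\infty$ and $v_{k_0}=1$ for some $k_0$. Choose a finite set $I\ni k_0$ with $C_0\|\boldsymbol v_{I^c}\|_w<1/4$, and let
$$U:=\{\mathbf D(\boldsymbol v_I+\boldsymbol u):\ \mathrm{supp}\,\boldsymbol u\subset I,\ (C_0+1)\|\boldsymbol u\|_w<1/4\}.$$

Any $f\in U$ also equals $\mathbf D(\boldsymbol u-\boldsymbol v_{I^c})$. By Lemma 5, $f=\sum_na_ng_{k_n}$ with $\sum_n|a_n|<1/2$. The sequence
$$\boldsymbol v':=\boldsymbol v_I+\boldsymbol u-\sum_na_n\delta_{k_n}$$
has $\mathbf D\boldsymbol v'=0$ and $|v'_{k_0}|>1/4$, so it is a relation.

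If the pursuit selected finitely many atoms, $\boldsymbol v'$ would be finitely supported. If it converged exponentially, $\boldsymbol v'$ would be exponential, because $|a_n|\le2\|r_{n-1}\|$. ■

### 4.2 Gabor systems without exponential relations

**Lemma 6** *Let $F(t)=\sum_{j\ge1}b_je^{i\lambda_jt}$, with distinct real $\lambda_j$ and $\sum_{j>N}|b_j|\le Ce^{-\gamma N}$ for all $N\ge0$. If $F$ vanishes on an open interval, all the $b_j$ are zero.*

**Proof:** We may assume that $C=1$ and $F=0$ on $[-\ell,\ell]$. Let $\Phi(z)=\sum_jb_j/(z-\lambda_j)$, let $\Phi_N$ be its $N$-th partial sum, and write $y=\mathrm{Im}\,z$. For $y>0$,
$$\Phi(z)=-i\int_\ell^\infty e^{itz}F(-t)\,dt,$$
and there is a symmetric formula for $y<0$. Hence
$$|\Phi(z)|\le\frac{e^{-\ell|y|}}{|y|},\qquad|\Phi_N(z)|\le\frac{e^{-\ell|y|}+e^{-\gamma N}}{|y|}.$$

Consider the circle of radius $N\ge5$ centred at $x+i$, with $x$ real. The mean of $\ln|y|$ on it is $\ln(N/2)>0$, and $|y|\ge N/2$ on at least half of it. So the mean of $\ln|\Phi_N|$ is at most $-cN$ for large $N$, with $c>0$ independent of $x$. Jensen's formula gives
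$$\ln|\Phi_N(x+i)|\le-cN+\sum_{j\le N}\ln^+\frac N{|x-\lambda_j|}.$$
The last sum has integral $2N^2$ over $\mathbb R$. It therefore exceeds $cN/2$ on a set of measure at most $4N/c$. On at least half of the interval $[8N/c,16N/c]$ we obtain
$$|\Phi(x+i)|\le e^{-cN/2}+e^{-\gamma N}.$$

Also $|\Phi(x+i)|\le1$ everywhere. Letting $N$ run over the powers of two, we find
$$\int_{\mathbb R}\frac{\ln|\Phi(x+i)|}{1+x^2}\,dx=-\infty.$$
A bounded holomorphic function on a half-plane with divergent logarithmic integral is zero. So $\Phi=0$ for $y>1$, hence for $y>0$, and $b_j=\lim_{y\downarrow0}iy\,\Phi(\lambda_j+iy)=0$. ■

**Lemma 7** *Fix $x_0,\xi_0>0$. The Gabor system of a cosine window has no exponential relation. The same is true for every window outside a meagre subset of $X$.*

**Proof:** Let $g=P\cdot\mathbf 1_{[0,1]}$, and suppose that $\boldsymbol v$ is an exponential relation. With $m_j(t):=\sum_lv_{j,l}e^{2\pi il\xi_0t}$, we have $\sum_jg(t-jx_0)m_j(t)=0$ for all $t$.

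On an open interval avoiding $x_0\mathbb Z\cup(x_0\mathbb Z+1)$, the set $J$ of indices with $0<t-jx_0<1$ is finite and constant. The function
$$F_J(t):=\sum_{j\in J}P(t-jx_0)m_j(t)$$
vanishes on that interval and satisfies the assumptions of Lemma 6. Thus $F_J=0$ on all of $\mathbb R$.

Subtract the identities obtained on the two sides of the point $jx_0$. If $1/x_0$ is not an integer, we get $P(t-jx_0)m_j(t)=0$, so $m_j=0$. If $1/x_0$ is an integer, the periodicity of $P$ gives $m_j=m_{j-1/x_0}$ for all $j$. Since $\sum_j\|m_j\|_\infty<\infty$, again $m_j=0$. In both cases $\boldsymbol v=0$, a contradiction.

For the second claim, let $K_q$ be the set of sequences whose $n$-th largest modulus is at most $qe^{-n/q}$ for every $n$. It is bounded in $\ell^1$ and compact for pointwise convergence. For $q\in\mathbb N$ and $k\in\mathbb Z^2$, let
$$X_{q,k}:=\{g\in X:\ \mathbf D_g\boldsymbol v=0\text{ for some }\boldsymbol v\in K_q\text{ with }v_k=1\},$$
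where $\mathbf D_g$ is the synthesis operator of the unnormalized system. Every window with an exponential relation lies in one of these sets.

Each $X_{q,k}$ is closed. Indeed, suppose that $g^{(n)}\to g$, $\mathbf D_{g^{(n)}}\boldsymbol v^{(n)}=0$ and $\boldsymbol v^{(n)}\to\boldsymbol v$ in $K_q$. Then $\mathbf D_g\boldsymbol v^{(n)}\to0$ in norm. Also $\mathbf D_g\boldsymbol v^{(n)}\to\mathbf D_g\boldsymbol v$ weakly, because the atoms tend weakly to zero.

Each $X_{q,k}$ has empty interior, because the cosine windows belonging to $X$ are dense in $X$. To see this, take $\varphi$ in the dense subspace $C_c^\infty(0,1)$ and approximate the periodic extension of $\varphi(t)/\sin^4(\pi t)$ in $C^3$ by trigonometric polynomials. ■

**Proof:** (of Theorem 3) The modulus of a Gram entry depends only on the difference $(j,l)$ of the indices. For a Schwartz window it decays rapidly. For the other windows it vanishes when $|j|x_0\ge1$. It is also $O(|l|^{-3})$, because $g(t-jx_0)\overline{g(t)}$ is $C^1$ with a second derivative of bounded variation. So the frame is localized with $s=3/2$.

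It is not a Riesz basis, since a Gabor Riesz basis requires $x_0\xi_0=1$ [9]. It has no finite relation by Linnell's theorem [13], which states that the time-frequency shifts of a nonzero $L^2$ function along a lattice are linearly independent. The first statement now follows from Theorems 6 and 1, and the second from Theorem 6 and Lemma 7. ■

## 5 Connection with Villemoes' result

As noted in [8], Villemoes' theorem works because any two Walsh wavelet packets lie in a small stable subspace. Theorem 2 shows that such enlargements are, in the sense stated there, the general mechanism. We now construct them for stabilizer states. This dictionary contains the discrete Walsh wavelet packets and all binary chirps, and it has coherence $1/\sqrt2$.

Dimension-free bounds are known for the smallest $\ell^1$ norm of an expansion of a normalized $m$-term function in this dictionary [11, 6, 18]. They bound the gain of one MP step in terms of $m$. They do not give exponential convergence, since the number of terms in the residual grows.

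We recall the standard formalism [1]. The Hermitian Pauli operators $W_x$ on $\mathbb C^{2^L}$, $x\in\mathbb F_2^{2L}$, commute or anticommute according to a symplectic form. If $S$ is an isotropic subspace, a joint eigenspace $A$ of $\{W_x,x\in S\}$ is a *code*. Its dimension is $2^a$, where $a=L-\dim S$. The atoms are unit vectors spanning the one-dimensional codes, and every code has an orthonormal basis of atoms. If an atom $\psi$ has isotropic subspace $T$, then its projection $P_A\psi$ is either zero or a multiple of an atom, with
$$\|P_A\psi\|=2^{-\delta/2},\qquad\delta=\delta(A,\psi):=\dim S-\dim(S\cap T).\tag{9}$$

For two codes $A,A'$, let $\mathrm{rk}(A,A')$ be the rank of the symplectic form on $S\times S'$.

**Lemma 8** *For every atom $\psi$, $\delta(A,\psi)+\delta(A',\psi)\ge\mathrm{rk}(A,A')$. Moreover, $A$ and $A'$ lie in a common code of dimension at most $2^{a+a'+\mathrm{rk}(A,A')+1}$.*

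**Proof:** The form vanishes on $(S\cap T)\times(S'\cap T)$, which gives the first claim.

The subspace $S+(S'\cap S^\perp)$ is isotropic, so its dimension is at most $L$. That dimension equals $\dim S+\dim S'-\mathrm{rk}(A,A')-\dim(S\cap S')$. Hence
$$\dim(S\cap S')\ge L-a-a'-\mathrm{rk}(A,A').$$
The ratio of the eigenvalues of $W_x$ on $A$ and on $A'$ is a character of $S\cap S'$. Its kernel has codimension at most one and defines the required code. ■

**Proof:** (of Theorem 4) Let $\ell=\lceil4\log_2(10m)\rceil$. Start from the $m$ one-dimensional codes of the atoms of $f$. As long as two codes have $\mathrm{rk}<\ell$, replace them by the common code of Lemma 8. We end with at most $m$ codes $A_i$, each of dimension at most $2^{(m-1)\ell}$, with pairwise ranks at least $\ell$. Their sum $\mathcal V$ contains $f$.

Let $0\ne r=\sum_iv_i$ with $v_i\in A_i$. Let $M$ be the largest value of $|\langle v_i,\psi\rangle|$ over all $i$ and all atoms $\psi\in A_i$. By (9), every atom $\psi$ satisfies $|\langle v_i,\psi\rangle|\le M\|P_{A_i}\psi\|$.

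- An atom $\psi\in A_i$ attaining $M$ has $\delta(A_j,\psi)\ge\ell$ for $j\ne i$. Hence $|\langle r,\psi\rangle|\ge M(1-m2^{-\ell/2})\ge0.99M$.
- An atom in none of the codes has $\|P_{A_i}\psi\|\le2^{-1/2}$ for all $i$, and $\delta(A_i,\psi)\ge\ell/2$ for all but at most one $i$. Hence $|\langle r,\psi\rangle|\le M(2^{-1/2}+m2^{-\ell/4})\le0.81M$.

So $\mathcal V$ is stable. Expanding each $v_i$ in an orthonormal basis of atoms gives $\|r\|\le m2^{(m-1)\ell/2}M$. Since $2^\ell\le(12m)^4$, each step of MP removes at least the fraction
$$0.98\,m^{-2}(12m)^{-4(m-1)}\ge(12m)^{-4m}$$
of the energy. ■

## 6 Conclusions

In a sublinear dictionary, exponential convergence that tolerates small random errors in the steps can only come from confinement to finitely many atoms. The stability argument of Gribonval and Vandergheynst therefore captures the general mechanism. In a redundant localized frame, confinement on all simple functions requires finite linear relations between the atoms, and lattice Gabor frames have none.

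Two questions remain open. We have not characterized the dictionaries in which plain MP, without perturbation, converges exponentially on all simple functions; Section 3.2 shows that it can converge exponentially without confinement. For the Gaussian window, our negative result requires perturbed steps, and we do not know whether it holds for plain MP.

## References

[1] S. Aaronson and D. Gottesman. Improved simulation of stabilizer circuits. *Phys. Rev. A*, 70:052328, 2004.

[2] A. G. Baskakov. Wiener's theorem and asymptotic estimates for elements of inverse matrices. *Funct. Anal. Appl.*, 24:222–224, 1990.

[3] A. Beurling. On quasianalyticity and general distributions. Lecture notes, Stanford, 1961. In *Collected Works*, vol. 1, Birkhäuser, 1989.

[4] J.-M. Combes and L. Thomas. Asymptotic behaviour of eigenfunctions for multiparticle Schrödinger operators. *Comm. Math. Phys.*, 34:251–270, 1973.

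[5] R. A. DeVore and V. N. Temlyakov. Some remarks on greedy algorithms. *Adv. Comput. Math.*, 5:173–187, 1996.

[6] A. Dutt. A note on tomography of states with low stabilizer rank. arXiv:2610.03658, 2026.

[7] R. Gribonval and M. Nielsen. Approximate weak greedy algorithms. *Adv. Comput. Math.*, 14:361–378, 2001.

[8] R. Gribonval and P. Vandergheynst. On the exponential convergence of Matching Pursuits in quasi-incoherent dictionaries. IRISA, Publication interne 1619, 2004.

[9] K. Gröchenig. *Foundations of Time-Frequency Analysis*. Birkhäuser, 2001.

[10] K. Gröchenig. Linear independence of time-frequency shifts? arXiv:1401.1353, 2014.

[11] A. R. Kalra and P. Sinha. Stabilizer ranks, Barnes Wall lattices and magic monotones. Preprint, 2025.

[12] J. M. Klusowski and J. W. Siegel. Sharp convergence rates for matching pursuit. arXiv:2307.07679, 2023.

[13] P. A. Linnell. Von Neumann algebras and linear independence of translates. *Proc. Amer. Math. Soc.*, 127:3269–3277, 1999.

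[14] E. Livshitz. On greedy algorithms for dictionary with bounded cumulative coherence. arXiv:0911.1500, 2009.

[15] S. Mallat and Z. Zhang. Matching pursuits with time-frequency dictionaries. *IEEE Trans. Signal Process.*, 41:3397–3415, 1993.

[16] G. N. Nair and R. J. Evans. Stabilizability of stochastic linear systems with finite feedback data rates. *SIAM J. Control Optim.*, 43:413–436, 2004.

[17] Z. Průša, N. Holighaus, and P. Balazs. Fast matching pursuit with multi-Gabor dictionaries. arXiv:2202.12380, 2022.

[18] P. Sinha and B. Lovitz. Improved bounds on stabilizer extent and Clifford rank. arXiv:2610.06819, 2026.

[19] J. A. Tropp. Greed is good: algorithmic results for sparse approximation. *IEEE Trans. Inform. Theory*, 50:2231–2242, 2004.

[20] L. Villemoes. Nonlinear approximation with Walsh atoms. In *Surface Fitting and Multiresolution Methods*, pages 329–336. Vanderbilt University Press, 1997.
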